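# Runaway solutions of the reduced model for extracellular serotonin, and a stable replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extracellular serotonin has been modeled by small release-and-uptake compartments coupled through planar diffusion. The model is computed through an integro-ODE system obtained by formal asymptotics in the compartment radius $\varepsilon$. We ask whether the exact solution of this system approximates the model, and find that it does not. Every arrangement of $N$ compartments has exactly $N$ growing modes. If degradation is slower than an explicit rate of order $\varepsilon^{-2}$, then any release from rest makes the predicted extracellular concentration negative everywhere. The local amounts grow exponentially, with an e-folding time of 81 µs at the published parameters. We recover the reduction by selecting its unique solution that is bounded on the whole time axis, or by shifting the time argument of the heat kernel by an explicit constant. For smooth release, separated sites, and a parameter range containing the published values, both have error $O(\varepsilon^2)$ up to logarithmic factors, uniformly in time and in $N$. The shifted system is stable for all positive parameter values. In the same range, backward Euler stepping suppresses the growing modes provided the step is not too small.

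## 1 Introduction

Serotonin reaches its targets from varicosities, small swellings along axons that release it in pulses and recapture it through a saturable transporter. Between release and recapture it diffuses through the extracellular space. The relevant scales are micrometers and milliseconds, which are hard to resolve together in experiments, so quantitative conclusions depend on models.

Pelz, Janušonis and Handy [1] represent each varicosity by a well-mixed disk of radius $\varepsilon$ in a planar diffusion field. They replace this PDE-ODE system by an integro-ODE system, which Pelz and Ward [2] derived by strong localized perturbation theory and have since extended to three dimensions [3]. The planar derivation is formal and is supported by numerical comparisons. Rigorous estimates for point-source approximations are available when the flux is prescribed [4, 5]. Here the flux is an unknown, and it is determined by a singular self-interaction.

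Such self-interactions are known to cause difficulties. A planar point interaction in quantum mechanics always has a bound state [6], and its dynamics involve an exponentially growing Volterra kernel [7]. A radiating point charge has runaway motions, which Dirac excluded by a condition in the distant future [8, 9]. Kachanovska [10] found that the time-domain Foldy–Lax model of acoustic scattering by small circles can be unstable, and constructed a stable second-order substitute. Closest to our setting, Pelz and Ward [2, §2] identify a spurious pole in the short-time expansion for one cell and subtract it to obtain starting values. They then pose the integro-ODE system as an initial value problem.

In this article we ask what the exact solution of that problem does. We show that the pole survives in the coupled nonlinear system and controls its solution.

* For small $\varepsilon$, any release from rest produces a negative extracellular concentration and exponentially growing amounts (Theorem 3.2). No choice of starting values works for all later releases (Corollary 3.3). Read as a statement about exact solutions, Corollary 3.2 of [1] is therefore false.
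* Shifting the heat kernel in time by $e^{\gamma_e}\varepsilon^2/(4D)$, where $D$ is the diffusivity and $\gamma_e$ is Euler's constant, gives a system that is always stable (Proposition 3.4).
* For smooth release and under the parameter restrictions (3.8), the shifted system approximates the PDE-ODE system to order $\varepsilon^2$ up to logarithms, uniformly in time and in the number of varicosities. So does the unique bounded solution of the original equations on the whole time axis. A backward Euler scheme with a sufficiently coarse step also approximates it (Theorem 3.5).

Besides Dirac's selection rule, we borrow the smoothing of point sources [11], convolution quadrature [12], the circle criterion [13], and exponential weights [14].

Section 2 states the two systems. Section 3 contains the results, and Section 4 evaluates them at the parameters of [1]. Section 5 discusses their scope. The longer estimates are proved in two appendices.

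## 2 Model setup

We use the non-dimensional variables of [1]. Sites $x_1,\dots,x_N\in\mathbb R^2$ have distances $r_{jk}=|x_j-x_k|\ge1$ for $j\ne k$. Let $\Omega_j$ be the disk of radius $\varepsilon<1/2$ about $x_j$, with outward normal $n$, and let $\Omega$ be the exterior of the disks. The concentration $U$ and the local amounts $u_j$ satisfy

$$
\begin{gathered}
\partial_tU=D\Delta U-\sigma U\ \text{ in }\Omega,\qquad U=c\,u_j\ \text{ on }\partial\Omega_j,\\
u_j'=R_j(t)-g(u_j)+\int_{\partial\Omega_j}D\,\partial_nU\,dS .
\end{gathered}\tag{2.1}
$$

Here $R_j\ge0$ is the release rate, $g(u)=Vu/(K+u)$ is the uptake, and $D,\sigma,c,V,K>0$. The boundary condition is the infinite-permeability limit of the Robin condition in [1], where it is written as an average over the circle.

So that approximations may take negative values, we write $g(u)=Vg_0(u/K)$. The function $g_0$ is a fixed smooth extension of $x/(1+x)$ from $[0,\infty)$ to $\mathbb R$, bounded together with its derivatives, with $0\le g_0'\le2$. Thus $0\le g'\le L:=2V/K$.

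System (2.1) is a Lipschitz perturbation of the evolution generated by the form $\int_\Omega D|\nabla U|^2+\sigma U^2$, on $H^1$ functions that are constant on each circle. It has a unique solution starting from rest. We denote this solution by $(U^*,u^*)$ and extend it by zero to $t\le0$. It is nonnegative, and $\sum_ju_j^*$ never exceeds the amount released.

### 2.1 The integro-ODE system

Put $G(t,r)=t^{-1}e^{-\sigma t-r^2/(4Dt)}$, and let $E_1$ be the exponential integral. The reduced system of [1, Corollary 3.2] is

$$
\begin{gathered}
u'=R-g(u)+B,\qquad \mathcal MB+\gamma u=0,\\
(\mathcal MB)_j(t)=\eta B_j(t)-\int_0^\infty\!E_1(\sigma t')B_j'(t-t')\,dt'+\sum_{k\ne j}\int_0^\infty\!G(t',r_{jk})B_k(t-t')\,dt',
\end{gathered}\tag{2.2}
$$

where

$$
\Lambda=\frac{4De^{-2\gamma_e}}{\varepsilon^2},\qquad \eta=\log\frac\Lambda\sigma,\qquad \gamma=4\pi Dc. \tag{2.3}
$$

The unknown $B_j$ is the flux into disk $j$, and the predicted concentration is

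$$
U[B](t,x)=-\frac1{4\pi D}\sum_k\int_0^\infty G(t',|x-x_k|)\,B_k(t-t')\,dt'.
$$

Solutions are locally absolutely continuous. In the *initial value problem* they vanish for $t\le0$ and satisfy (2.2) for almost every $t>0$. In particular $B(0)=0$, as required in [2, §3]. Finite permeabilities $d_1,d_2$ only replace $\Lambda$ by $\Lambda e^{2D/d_1}$ and $c$ by $d_2/d_1$.

We write $*$ for convolution on $[0,t]$ and a hat for the Laplace transform. For matrices, $\|\cdot\|$ is the Euclidean operator norm, Re and Im are the Hermitian real and imaginary parts, and $\preceq$ is the order of quadratic forms. Let $\mathrm G(t)=[G(t,r_{jk})]_{j,k}$, with $r_{jj}=0$, and let $\mathrm G^\circ$ be its off-diagonal part.

There are $C,\kappa>0$, depending only on $D$ and $\sigma$, such that

$$
|G|+|\partial_tG|+|\partial_rG|+|\partial_r^2G|\le Ce^{-3\sigma t/4-\kappa r}\qquad(t>0,\ r\ge1/4). \tag{2.4}
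$$

At most $(2n+3)^2$ sites lie within distance $n+1$ of any point. Sums of (2.4) over the sites are therefore bounded independently of $N$.

### 2.2 Biological parameters

The default values in [1] are listed below. One time unit is $1/18.75$ s, and a release pulse lasts about $0.12$ units.

| $D$ | $\sigma$ | $\varepsilon$ | $K$ | $V$ | $c$ |
|---|---|---|---|---|---|
| 1 | 0.04 | 0.075 | 0.85 | 10.67 | $1/(\pi\varepsilon^2)\approx56.59$ |

## 3 Main results

With $F=R-g(u)$, the Laplace transform of (2.2) is $\hat u=T\hat F$, where

$$
\begin{gathered}
T(s)=M(s)\big(\gamma+sM(s)\big)^{-1},\\
M_{jj}(s)=\log\frac{\Lambda}{s+\sigma},\qquad M_{jk}(s)=2K_0\Big(r_{jk}\sqrt{\tfrac{s+\sigma}D}\Big)\quad(j\ne k).
\end{gathered}\tag{3.1}
$$

The diagonal entry measures the concentration that efflux from a disk creates on its own boundary. It has the wrong sign for $s>\Lambda-\sigma$. The asymptotic derivation does not apply at such rates, but solutions of (2.2) can still develop them.

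### 3.1 Growing modes

**Lemma 3.1 (Spectrum of the reduced system).** *Parts (a) and (b) hold for all $\Lambda,\gamma>0$.*

*(a) In $\operatorname{Re}s\ge0$, the matrix $\gamma+sM(s)$ is singular at exactly $N$ points, counted with the dimension of the kernel. They are real, $\lambda_1>\lambda_2\ge\dots\ge\lambda_N>0$. The kernel at $\lambda_1$ is spanned by a vector $v$ with positive entries.*

*(b) There is a positive semidefinite matrix measure $\mu$, with $\mu(\mathbb R)\preceq I$, such that*

$$
T(s)=\int\frac{d\mu(\lambda)}{s-\lambda}. \tag{3.2}
$$

*On $[0,\infty)$ it consists of nonzero atoms at the $\lambda_i$, and $\mu(\{\lambda_1\})$ is a positive multiple of $vv^T$.*

*(c) With the values (2.3), if $\varepsilon\le1/10$, $\sigma\le\Lambda/4$ and $c\le1/(\pi\varepsilon^2)$, then every $\lambda_i$ lies in $(\Lambda/2,4\Lambda)$.*

*Proof.* Let $e(\xi)=(e^{i\xi\cdot x_j})_j$ and $m(\xi)=\sigma+D|\xi|^2$. Then

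$$
\mathrm G(t)=\frac D\pi\int_{\mathbb R^2}e^{-mt}\,ee^*\,d\xi. \tag{3.3}
$$

We have $M(s)-M(s')=\int_0^\infty(e^{-st}-e^{-s't})\mathrm G(t)\,dt$, by Frullani's integral on the diagonal. By analytic continuation, for $s,s'\notin(-\infty,-\sigma]$,

$$
M(s)-M(s')=(s'-s)\frac D\pi\int\frac{ee^*}{(s+m)(s'+m)}\,d\xi .
$$

The entries of $e$ are linearly independent functions. Hence $\operatorname{Im}M(s)\prec0$ for $\operatorname{Im}s>0$, and $M'(s)\prec0$ for real $s>-\sigma$.

Set $Q(s)=M(s)+\gamma/s$. Its imaginary part is definite off the real axis, so it is invertible there. On $(0,\infty)$ each ordered eigenvalue of $Q$ decreases strictly from $+\infty$ to $-\infty$, and so vanishes exactly once. At $\lambda_1$ the largest eigenvalue vanishes. The off-diagonal entries are positive, so the Perron–Frobenius theorem completes (a).

For $\operatorname{Im}s>0$ we have $\operatorname{Im}(s+\gamma M^{-1})\succeq\operatorname{Im}s$. Thus $\operatorname{Im}T\preceq0$ and $\|T\|\le1/\operatorname{Im}s$. The Herglotz theorem [15] says that an analytic matrix function with these two properties has the form (3.2), with $\mu(\mathbb R)\preceq I$. The measure vanishes on real intervals where $T$ is analytic and Hermitian, and its mass at a pole is the residue. Now $T=s^{-1}-\gamma s^{-2}Q^{-1}$, and the largest eigenvalue of $Q$ is simple with negative derivative. This proves (b).

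For (c), take $s\ge\Lambda/2$, so that $\sqrt{(s+\sigma)/D}\ge7$. Since $K_0(z)\le e^{-z}$ for $z\ge2$, the off-diagonal row sums of $Q$ are at most $2\sum_{n\ge1}(2n+3)^2e^{-7n}<0.05$. The diagonal exceeds $\log(4/3)$ at $s=\Lambda/2$. It is below $-1/2$ at $s=4\Lambda$, because $\gamma\le e^{2\gamma_e}\Lambda$. Thus $Q(\Lambda/2)\succ0\succ Q(4\Lambda)$. ∎

### 3.2 Runaway from rest

Uptake does not prevent the fastest mode from being excited, however gently the release begins.

**Theorem 3.2 (Runaway).** *Let $\Lambda>\sigma$ and $\gamma>0$. Let $R$ be bounded, continuous, nonnegative and not identically zero on $[0,\infty)$, and put $t_*=\inf\{t\ge0:R(t)\ne0\}$. The initial value problem for (2.2) has a unique solution. For all $t>t_*$, all $j$ and all $x\in\Omega$,*

$$
u_j(t)>0,\qquad B_j(t)>0,\qquad U[B](t,x)<0 .
$$

*Moreover, $e^{-\lambda_1t}u(t)$ converges to a positive multiple of $v$ as $t\to\infty$.*

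*Proof.* We first solve for the flux. Cauchy's formula on the plane slit along $(-\infty,0]$ gives the identity underlying Ramanujan's integral,

$$
\frac1{\log z}=\frac1{z-1}+\int_0^\infty\frac{d\xi}{(z+\xi)(\pi^2+\log^2\xi)} .
$$

So for $s>\Lambda-\sigma$, the function $1/\log((s+\sigma)/\Lambda)$ is the Laplace transform of

$$
\nu(t)=\Lambda e^{-\sigma t}\Big(e^{\Lambda t}+\int_0^\infty\frac{e^{-\Lambda t\xi}\,d\xi}{\pi^2+\log^2\xi}\Big).
$$

Define $J=\sum_{n\ge0}\nu^{*(n+1)}*(\mathrm G^\circ)^{*n}$. The series converges in $L^1(e^{-st}dt)$ for large $s$. Its sum is symmetric, has positive entries, and satisfies $\hat J=-M^{-1}$.

Since $B=1*B'$, the second equation of (2.2) reads $\mathcal K*B'=\gamma u$, where $\mathcal K=(E_1(\sigma\,\cdot)-\eta)I-1*\mathrm G^\circ$. We have $\hat{\mathcal K}=-M/s$, so $J*\mathcal K=\mathcal K*J$ is the constant function $I$. The equation is therefore equivalent to $B=\gamma J*u$, with no growth assumption on the solution. The problem becomes

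$$
u'=R-g(u)+\gamma J*u,\qquad u(0)=0, \tag{3.4}
$$

which has a unique global solution by Picard iteration.

Write $g(u_j)=a_j(t)u_j$ with $0\le a_j\le L$. Then

$$
u=e^{-L\,\cdot}*\big(R+(L-a)u+\gamma J*u\big),
$$

and iterating this linear equation gives $u\ge e^{-L\,\cdot}*R\ge0$. If $t>t_*$, some $u_k$ is positive on an interval before $t$. Hence every $B_j(t)$ is positive. It follows that $u_j\ge e^{-L\,\cdot}*B_j>0$ and $U[B]<0$. Keeping only the first term of $\nu$ gives

$$
B_j(t)\ge\gamma\Lambda\int_0^te^{(\Lambda-\sigma)(t-t')}u_j(t')\,dt'. \tag{3.5}
$$

Thus $B_j\to\infty$. Since $F=R-g(u)$ is bounded, $u_j\to\infty$ as well.

It remains to find the growth rate. By (3.2), $u=\mathsf T*F$ with $\mathsf T(t)=\int e^{\lambda t}d\mu(\lambda)$. Dominated convergence gives $e^{-\lambda_1t}u(t)\to\mu(\{\lambda_1\})\hat F(\lambda_1)$. We must show that $v\cdot\hat F(\lambda_1)>0$.

The equation $Q(\lambda_1)v=0$ says

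$$
\hat{\mathrm G}^\circ(\lambda_1)v=\Big(\log\frac{\lambda_1+\sigma}\Lambda-\frac\gamma{\lambda_1}\Big)v .
$$

As $v$ is positive, the logarithm is positive and $\hat\nu\hat{\mathrm G}^\circ$ has spectral radius below one at $\lambda_1$. So $\hat J(\lambda_1)$ converges, and $\gamma\hat J(\lambda_1)v=\lambda_1v$. Put

$$
J_1(t)=\int_0^\infty e^{-\lambda_1t'}J(t+t')\,dt',\qquad \phi=v\cdot(u+\gamma J_1*u)\ge v\cdot u .
$$

From $J_1'=\lambda_1J_1-J$ and (3.4) we obtain $\phi'=\lambda_1\phi+v\cdot F$, with $\phi(0)=0$. If $v\cdot\hat F(\lambda_1)\le0$, then $\phi(t)\le\int_t^\infty e^{\lambda_1(t-t')}|v\cdot F|\,dt'$, which is bounded. This contradicts $u_j\to\infty$. ∎

The approximation in [1, 2] is asserted for $t\gg\varepsilon^2$. That restriction does not avoid the runaway.

**Corollary 3.3 (Persistence of the runaway).** *Let $\Lambda>\sigma$.*

*(a) Fix the sites, $D,\sigma,V,K$, a release as in Theorem 3.2, and $t>t_*$. There is $k_0>0$ such that $\max_ju_j(t)\ge e^{k_0/\varepsilon^2}$ for all small $\varepsilon$ and all $c\ge1$.*

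*(b) Replace $R-g(u)$ by any reaction term that stays bounded along the solution, and allow any $u(0)$, keeping $B(0)=0$. Then every bounded nonnegative solution $u$ on $[0,\infty)$ is identically zero.*

*(c) Let $(u,B)$ and $(\tilde u,\tilde B)$ share an arbitrary history up to time $t_0$ and satisfy (2.2) afterwards. Suppose their releases are bounded and continuous, satisfy $R\le\tilde R$, and differ at some time after $t_0$. Then $e^{-\lambda_1t}(\tilde u-u)$ tends to a positive multiple of $v$.*

*Proof.* For (a), the bound $u\ge e^{-L\,\cdot}*R$ gives a positive lower bound for some $u_j$ on a compact subinterval of $(t_*,t)$, independently of $\varepsilon$. Insert it in (3.5) and use $u_j(t)\ge\int_0^tB_j-Vt$.

For (b), the relation $B=\gamma J*u$, and hence (3.5), does not involve the kinetics. If $u_j\not\equiv0$, it forces $u_j'\to\infty$.

For (c), the difference vanishes up to $t_0$. It then solves (3.4) with release $\tilde R-R$ and uptake $g(\tilde u)-g(u)$. This uptake is bounded and equals $a(t)(\tilde u-u)$ with $0\le a\le L$. The positivity and growth arguments above used nothing else. ∎

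By (c), even if the starting values are tuned to give a bounded solution for one spike train, one additional spike causes a runaway.

### 3.3 A stable replacement

We delete the terms containing $\eta$ and $E_1$, include $k=j$ in the sum, and shift the time argument of the kernel:

$$
\begin{gathered}
u_j'=R_j-g(u_j)+B_j,\qquad u_j(0)=0,\\
\gamma u_j(t)+\sum_{k=1}^N\int_0^tG(t-t'+\tau,r_{jk})B_k(t')\,dt'=0,\qquad \tau=\frac{e^{\gamma_e}\varepsilon^2}{4D}.
\end{gathered}\tag{3.6}
$$

This amounts to spreading each point source into a narrow Gaussian. Let $M_\tau$ be the Laplace transform of $\mathrm G(\cdot+\tau)$, and put $T_\tau=M_\tau(\gamma+sM_\tau)^{-1}$. The value $\tau=e^{-\gamma_e}/\Lambda$ makes $M_\tau$ match $M$ for $|s|\ll\Lambda$.

**Proposition 3.4 (Unconditional stability).** *For all positive parameters, all sites and every bounded continuous $R$, system (3.6) has a unique continuous solution, and $u$ is bounded. If $R$ is changed on a bounded time interval, the resulting change in $u$ decays exponentially.*

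*Proof.* Differentiating the second equation gives

$$
(\gamma+\mathrm G(\tau))B+\mathrm G'(\cdot+\tau)*B=-\gamma(R-g(u)).
$$

By (3.3), $\gamma+\mathrm G(\tau)\succ0$. We thus have a Volterra system of the second kind with Lipschitz nonlinearity, and it has a unique global solution.

Also $M_\tau(s)=\frac D\pi\int e^{-m\tau}(s+m)^{-1}ee^*d\xi$. As in Lemma 3.1, $T_\tau$ has a representation (3.2) with a measure $\mu_\tau$. Here $\gamma+sM_\tau(s)\succ0$ on $(-2\alpha,\infty)$ for some $\alpha>0$, so $\mu_\tau$ vanishes there. Hence $u=\mathsf T_\tau*F$ with $\|\mathsf T_\tau(t)\|\le e^{-2\alpha t}$, and $u$ is bounded.

A change $\delta R$ produces a change $y=\mathsf T_\tau*f$, where $f=\delta R-ay$ and $0\le a\le L$. Since $\operatorname{Re}T_\tau(-\alpha+i\omega)\succeq0$, Plancherel's theorem applied to $f\mathbf 1_{[0,t]}$ gives $\int_0^te^{2\alpha t'}f\cdot y\,dt'\ge0$. Thus

$$
\int_0^te^{2\alpha t'}\,y\cdot ay\,dt'\le\int_0^te^{2\alpha t'}\,\delta R\cdot y\,dt',
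$$

and the right side is bounded in $t$. So $e^{\alpha t}f\in L^2$, and the Cauchy–Schwarz inequality gives $y=O(e^{-\alpha t})$. ∎

### 3.4 Error estimates for all times

We also consider the backward Euler convolution quadrature [12] of the unmodified system (2.2). For a step $h$, define matrices $W_n$ by $\sum_nW_n\zeta^n=M((1-\zeta)/h)$. With $u^0=0$, solve for $n\ge1$

$$
\frac{u^n-u^{n-1}}h=R(nh)-g(u^n)+B^n,\qquad \gamma u^n+\sum_{i=1}^nW_{n-i}B^i=0. \tag{3.7}
$$

From now on we use the values (2.3) and assume

$$
\varepsilon\le\frac1{10},\qquad\sigma\le\frac\Lambda4,\qquad1\le c\le\frac1{\pi\varepsilon^2},\qquad\frac VK\le\frac{\lambda_N}8 . \tag{3.8}
$$

By Lemma 3.1(c), the last condition holds if $V/K\le\Lambda/16$. Put $\ell=\log(1/\varepsilon)$. Constants $C$ depend only on $D$, $\sigma$, $g_0$, and upper bounds for $V$, $1/(cK)$ and $\max_j\|R_j\|_{C^3(\mathbb R)}$. In particular they do not depend on $\varepsilon$, $N$, the sites or time. The letter $p$ denotes an absolute exponent. Both may increase from line to line. Define

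$$
\operatorname{err}(u,B)=\sup_{t,j}c\,|u_j(t)-u_j^*(t)|+\sup_{t,x}\big|U[B](t,x)-U^*(t,x)\big|,
$$

where $x$ ranges over points at distance at least $1/4$ from all sites. Both terms are errors in concentration.

**Theorem 3.5 (Three valid approximations).** *Assume (3.8). Let $R\ge0$ have finite $C^3(\mathbb R)$ norm and vanish for $t\le0$.*

*(a) System (2.2), imposed for all real $t$, has exactly one solution with $u$, $B$ and $B'$ bounded. It satisfies $\operatorname{err}(u,B)\le C\varepsilon^2\ell^p$.*

*(b) The solution of (3.6), extended by zero to $t\le0$, satisfies the same bound.*

*(c) If $5/\lambda_N\le h\le1$, then (3.7) has a unique solution, and*

$$
\sup_{n,j}c\,|u_j^n-u_j^*(nh)|\le C(h+\varepsilon^2)\ell^p .
$$

*Proof.* Let $X$ have norm $\|f\|_X=\sup_{j,t}\|f_j\|_{L^2(t,t+1)}$, and let $X^n$ consist of the functions whose derivatives of orders $0,\dots,n$ lie in $X$. Then $\|f\|_\infty^2\le C\|f\|_X\|f\|_{X^1}$. We identify a function $A(s)$ with the multiplier $A(\partial_t)$ on the time axis, and put $T_h(s)=T((1-e^{-sh})/h)$.

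Let $A$ be $T$, $T_\tau$ or $T_h$, and let $a(t)$ be diagonal with $0\le a\le L$. Lemma A.2 gives

$$
\|A\|_{X\to X}\le C\ell^4/\gamma,\qquad\|(I+Aa)^{-1}\|_{X\to X}\le C\ell^4,\qquad\|\partial_tT\|_{X\to X}\le C\ell^3. \tag{3.9}
$$

It also shows that

$$
u=A(R-g(u)) \tag{3.10}
$$

has a unique solution in $X$. This solution lies in $X^1$, and it vanishes for $t\le0$ when $A$ is $T_\tau$ or $T_h$.

(a) Eliminating $B$ from a bounded solution of (2.2) gives $(\gamma+\partial_tM)u=MF$ in tempered distributions. This is (3.10) with $A=T$, which proves uniqueness.

Conversely, let $u$ solve (3.10) with $A=T$, and put $B=u'-F$. Since $T$ gains one derivative, $u\in X^4$, and $(u,B)$ solves (2.2). Put $w=\gamma u$ and $\tilde g(w)=g(w/\gamma)$. The first three derivatives of $\tilde g$ are bounded by $C$. Differentiating (3.10) gives, for $n=1,2,3$,

$$
w^{(n)}=(I+Tg'(u))^{-1}\gamma T\,(R^{(n)}-\Pi_n),
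$$

where $\Pi_1=0$, $\Pi_2=\tilde g''(w)w'^2$ and $\Pi_3=3\tilde g''(w)w'w''+\tilde g'''(w)w'^3$. The case $n=1$ gives $\|w'\|_X\le C\ell^p$. Next, $\|\Pi_2\|_X\le C\|w'\|_X^{3/2}\|w'\|_{X^1}^{1/2}$, so Young's inequality gives $\|w''\|_X\le C\ell^p$. This bounds $\|w'\|_\infty$, then $\|\Pi_3\|_X$, and then $\|w'''\|_X$. As $B=(\partial_tT-I)F$, we obtain

$$
\|w'\|_\infty+\|F\|_{X^3}+\max_j\|B_j\|_{C^2}\le C\ell^p. \tag{3.11}
$$

Proposition B.1 bounds $\operatorname{err}(u,B)$ by $C\varepsilon^2\ell^2\max_j\|B_j\|_{C^2}$. This proves (a).

For (b) and (c), let $\tilde u$ solve (3.10) with $A=T_\tau$ or $T_h$, and set $\delta=\varepsilon^2$ or $h$ respectively. The difference $y=\tilde u-u$ satisfies

$$
\begin{aligned}
(I+Aa)\,y&=(A-T)F,\\
(I+Ag'(\tilde u))\,y'&=(A-T)F'-A\big[(g'(\tilde u)-g'(u))u'\big],
\end{aligned}
$$

with $0\le a\le L$. Lemma A.2 gives $\gamma\|(A-T)F\|_{X^1}\le C\delta\ell^5\|F\|_{X^3}$. The last bracket is bounded componentwise by $C|\gamma y||w'|$. Hence (3.9) and (3.11) yield

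$$
\gamma\|y\|_\infty\le C\gamma\|y\|_{X^1}\le C\delta\ell^p. \tag{3.12}
$$

For $A=T_\tau$, the function $\tilde u$ is the solution of (3.6), by the proof of Proposition 3.4 and uniqueness in (3.10). The fluxes differ by $y'+g(\tilde u)-g(u)$, whose $X$ norm is at most $C\delta\ell^p$. By (2.4), this also bounds the difference of the fields at distance at least $1/4$ from the sites. Part (b) follows from (a).

Finally, generating functions turn (3.7) into

$$
u^n=\sum_{i=1}^nS_{n-i}\big(R(ih)-g(u^i)\big),\qquad S_n=h\int(1-h\lambda)^{-n-1}d\mu(\lambda). \tag{3.13}
$$

Since $T_hf=\sum_nS_nf(\cdot-nh)$, the samples $\tilde u(nh)$ solve (3.13). The solution is unique at each step: $S_0=T(1/h)\succeq-3/(4L)$ by Lemma A.1, so $I+S_0a$ is invertible for $0\le a\le L$. Part (c) now follows from (3.12) and (a). ∎

**Remark 3.6.** The lower bound on the step in (c) reflects an actual instability. If $h<2/\lambda_N$ and $1/h$ is none of the $\lambda_i$, then for odd $n$

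$$
S_n\succeq h(1-h\lambda_N)^{-n-1}\mu(\{\lambda_N\}).
$$

So the impulse response of the scheme without uptake grows exponentially.

**Remark 3.7.** If $R\not\equiv0$, the solution in (a) cannot vanish for $t\le0$, since it would then be the runaway of Theorem 3.2. It anticipates the release, as Dirac's electron anticipates a force. The error bound limits the size of this effect.

## 4 Evaluation at the biological parameters

The values in Section 2.2 give $\gamma\approx711.1$ and $\Lambda\approx224.2$. The diagonal of $Q(s)$ is about $6.9\cdot10^{-4}$ at $s=659$ and about $-2.5\cdot10^{-3}$ at $s=660$. At both points the off-diagonal row sums are below $10^{-9}$, by the counting argument in Lemma 3.1(c). Hence

$$
659<\lambda_N\le\lambda_1<660
$$

for every number and placement of varicosities with the prescribed minimum spacing. The e-folding time is about 81 µs. Over the length of one release pulse, each growing mode is amplified by more than $10^{34}$.

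Since $V/K\approx12.6<\Lambda/16$, assumption (3.8) holds. It continues to hold as $\varepsilon$ decreases with $c=1/(\pi\varepsilon^2)$ and with the half-saturation concentration $cK$ fixed. Theorem 3.5 therefore covers the large values of $c$ that, as [1] notes, lie outside the formal theory. It applies to the periodic Gaussian pulse trains of [1] once they are switched on smoothly at $t=0$.

The required shift is $\tau\approx0.0025$, or $0.13$ ms. For backward Euler, Remark 3.6 applies to steps below $0.0030$, and Theorem 3.5(c) applies to steps between $0.0076$ and $1$. The step $0.03$ reported in [1] lies in the second range.

## 5 Discussion

The matched asymptotics of [1, 2] give equations that are accurate to second order, up to logarithms, in the setting of Theorem 3.5. The failure comes from posing them as an initial value problem, which excites modes on the time scale that the expansion neglects.

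This does not show that the published simulations are inaccurate. Theorem 3.5(c) shows how a coarse step can filter out the growing modes, which suggests an explanation for the agreement with PDE computations reported in [2]. The marching scheme of [1, 2] differs from (3.7), and we have neither analyzed nor run it. However, any scheme that converges to the exact solution of the initial value problem as $h\to0$ converges to the runaway.

System (3.6) avoids the problem at the level of the equations. Its kernels are smooth, and a sum-of-exponentials approximation of $G$ is adapted to it by multiplying the weight of each term $e^{s_lt}$ by $e^{s_l\tau}$.

Several limitations remain. The exponent $p$ produced by our proof is large and the constants are not evaluated, so Theorem 3.5 gives an order of convergence and not an error bar at $\varepsilon=0.075$. We know that the approximations are nonnegative only up to their error. The runaway results cover finite permeabilities, whereas the error estimates are proved for infinite permeability and Michaelis–Menten uptake. They do not cover the oscillatory kinetics of [2] or the three-dimensional system of [3].

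## Appendix A Stability estimates

Assume the hypotheses of Theorem 3.5, including $5/\lambda_N\le h\le1$ wherever $h$ appears. For $b\in\mathbb R^2$, let $A^b$ be the matrix with entries $e^{b\cdot(x_j-x_k)}A_{jk}$.

**Lemma A.1.** *There is $\beta\in[1/(C\ell),1/6]$ with the following properties. For $|b|\le\beta$, $|\operatorname{Re}s|\le\beta$ and $A\in\{T,T_\tau,T_h\}$, the function $A$ is analytic and*

$$
\|A^b(s)\|\le\frac{C\ell}\gamma,\qquad\operatorname{Re}A^b(s)\succeq-\frac3{4L},\qquad\|sT^b(s)\|\le9. \tag{A.1}
$$

*For $T$ and $T_\tau$ these bounds hold throughout $\mathcal S=\{-3\beta\le\operatorname{Re}s\le\lambda_N/2\}$. Moreover, for $|\operatorname{Re}s|\le\beta$, with $\delta=\varepsilon^2$ for $A=T_\tau$ and $\delta=h$ for $A=T_h$,*

$$
\|(A-T)^b(s)\|\le C\delta\ell^2(1+|s|)^2/\gamma. \tag{A.2}
$$

*Proof.* We have $\|M\|+\|M_\tau\|\le C\ell$ on $[-\sigma/2,0]$, and $\gamma\ge4\pi D$. Take $\beta=1/(C_0\ell)$ with $C_0$ large, so that in particular $\beta\le\min(\sigma/12,\kappa/2,1/6)$. Then $\mu$ and $\mu_\tau$ vanish on $(-6\beta,\lambda_N)$. For $s\in\mathcal S$ and $\lambda$ in their supports, $|s-\lambda|\ge|\lambda|/2$. Since $T(0)=M(0)/\gamma$ and $\gamma\le7\lambda_N$,

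$$
\int\frac{d\mu}{|\lambda|}=T(0)+2\int_{\lambda>0}\frac{d\mu}\lambda\preceq\frac{C\ell}\gamma .
$$

Thus (3.2) gives, on $\mathcal S$,

$$
\|T\|\le\frac{C\ell}\gamma,\qquad\operatorname{Re}T\succeq-\frac2{\lambda_N}\succeq-\frac1{2L},\qquad\|(\gamma+sM)^{-1}\|=\frac{\|I-sT\|}\gamma\le\frac4\gamma .
$$

By (2.4) and one integration by parts in time, $(1+|s|)\|M^b-M\|\le C|b|$. For large $C_0$ it follows that $\|(\gamma+sM^b)^{-1}\|\le8/\gamma$, and hence $\|sT^b\|\le9$. Now use the identity

$$
M_1(\gamma+sM_1)^{-1}-M_2(\gamma+sM_2)^{-1}=\gamma(\gamma+sM_1)^{-1}(M_1-M_2)(\gamma+sM_2)^{-1}. \tag{A.3}
$$

It gives $\|T^b-T\|\le C\beta/\gamma$. This is at most $1/(4L)$ for large $C_0$, because $L/\gamma\le C$. This proves (A.1) for $T$, and the proof for $T_\tau$ is identical.

Next write

$$
M_\tau-M=(1-e^{-s\tau})M_\tau+\Big(\int_\tau^\infty e^{-st}\mathrm G(t)\,dt-M\Big).
$$

With $z=(s+\sigma)\tau$, the diagonal entries of the last bracket are $E_1(z)+\log z+\gamma_e=\int_0^1(1-e^{-zt})\,dt/t$. They have modulus at most $|z|$. The other entries are $O(\tau e^{-\kappa r_{jk}})$. Since $\|M_\tau^b\|\le C\ell$, we get $\|(M_\tau-M)^b\|\le C\varepsilon^2\ell(1+|s|)$. Then (A.3) gives (A.2) for $T_\tau$.

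For $T_h$, let $z=(1-e^{-sh})/h$ with $|\operatorname{Re}s|\le\beta$. Then $-2\beta\le\operatorname{Re}z\le2.2/h\le0.44\lambda_N$. So $z\in\mathcal S$ and (A.1) holds. Because $\lambda_N>2\sigma$, the segment from $s$ to $z$ stays at distance at least $\beta$ from $\partial\mathcal S$. Cauchy's estimate bounds the derivative of $T^b$ on it by $C\ell^2/\gamma$. Finally $|z-s|\le Ch|s|^2$, which gives (A.2). ∎

**Lemma A.2.** *The bounds (3.9) hold, and $\gamma\|(A-T)f\|_{X^1}\le C\delta\ell^5\|f\|_{X^3}$. Equation (3.10) has a unique solution in $X$. It lies in $X^1$, and it vanishes for $t\le0$ if $A$ is $T_\tau$ or $T_h$.*

*Proof.* For $|\alpha|,|b|\le\beta$, let $\mathcal H_{\alpha,b}$ be the Hilbert space with squared norm $\sum_j\int|e^{-\alpha t+b\cdot x_j}f_j(t)|^2dt$. After a Fourier transform, $A$ acts on it as multiplication by $A^b(\alpha+i\omega)$. By analyticity these actions agree on intersections of the spaces.

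Suppose that an operator acts consistently on all these spaces with norm at most $C_1$. Splitting functions at $t=0$ defines it on $X$. Optimizing $\alpha$ and $b$ shows that its block from site $k$ and times $[n,n+1]$ to site $j$ and times $[m,m+1]$ has $L^2$ norm at most $CC_1e^{-\beta(|m-n|+r_{jk})}$. Summing over $n$ and $k$ bounds its norm on $X$ by $CC_1\beta^{-3}$. Applying this to $A$, $sT$ and $(A-T)/(1+s)^2$ gives all the stated bounds except the one for the inverse.

Put $\mathcal B=I+a^{1/2}Aa^{1/2}$. By (A.1), $\operatorname{Re}\mathcal B\succeq1/4$ and $\|\mathcal B\|\le C\ell$ on every $\mathcal H_{\alpha,b}$. So $\|\mathcal B^{-1}\|\le4$. In all these spaces the inverse is given by the same series $\theta\sum_n(I-\theta\mathcal B)^n$, for small $\theta>0$. Therefore

$$
(I+Aa)^{-1}=I-Aa^{1/2}\mathcal B^{-1}a^{1/2}
$$

has norm at most $C\ell$ on each of them, and at most $C\ell^4$ on $X$.

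For $0\le\theta\le1$ let $\mathcal F_\theta(u)=u+\theta Ag(u)$. Writing $\theta(g(u)-g(\tilde u))=a(u-\tilde u)$ gives

$$
\|u-\tilde u\|_X\le C\ell^4\|\mathcal F_\theta(u)-\mathcal F_\theta(\tilde u)\|_X. \tag{A.4}
$$

If $\mathcal F_\theta$ is onto, then (A.4) and the contraction principle show that $\mathcal F_{\theta'}$ is onto whenever $|\theta'-\theta|$ is below a bound independent of $\theta$. Starting from $\mathcal F_0=I$, we conclude that $\mathcal F_1$ is bijective. Applying (A.4) to the solution of (3.10) and its time translates bounds its difference quotients, so it lies in $X^1$.

Lastly, $T_\tau$ and $T_h$ preserve the property of vanishing for $t\le0$. By the series above, so does $(I+Aa)^{-1}$. Writing $g(u)=au$, we have $u=(I+Aa)^{-1}AR$, which therefore vanishes for $t\le0$. ∎

## Appendix B Comparison with the PDE-ODE system

**Proposition B.1.** *Under the hypotheses of Theorem 3.5, let $(u,B)$ solve (2.2) on $\mathbb R$, with $\Theta=\max_j\|B_j\|_{C^2(\mathbb R)}<\infty$. Then $\operatorname{err}(u,B)\le C\varepsilon^2\ell^2\Theta$.*

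*Proof.* Put $\delta=\varepsilon^2\ell\Theta$ and $r_j=|x-x_j|$. The field $U[B]$ solves the bulk equation exactly. We estimate its defects at the circles and then apply a barrier.

*Boundary values.* Let $P_j$ be the part of $U[B]$ generated by the sites $k\ne j$. By (2.4), $P_j$ and $\partial_tP_j$ have $C^2(\overline{\Omega}_j)$ norm at most $C\Theta$. With $\Gamma(t)=\int_t^\infty G(t',\varepsilon)\,dt'$, integration by parts gives on $\partial\Omega_j$

$$
-4\pi D\,(U[B]-P_j)=\Gamma(0)B_j(t)-\int_0^\infty\Gamma(t')B_j'(t-t')\,dt'.
$$

Here $\Gamma(0)=2K_0(\varepsilon\sqrt{\sigma/D})=\eta+O(\varepsilon^2\ell)$, and

$$
\int_0^\infty|E_1(\sigma t)-\Gamma(t)|\,dt=\int_0^\infty e^{-\sigma t}\big(1-e^{-\varepsilon^2/(4Dt)}\big)dt\le C\varepsilon^2\ell .
$$

The average $\bar P_j$ of $P_j$ over $\partial\Omega_j$ is $P_j(t,x_j)+O(\varepsilon^2\Theta)$. By (2.2), the average of $U[B]$ over $\partial\Omega_j$ is therefore $cu_j+e_j$ with $|e_j|\le C\delta$. The same estimates applied to $B'$ give $|e_j'|\le C\delta$.

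*Fluxes.* Integrate $(\partial_t-D\Delta+\sigma)U[B]=-\sum_kB_k\delta_{x_k}$ over $\Omega_j$, where $\delta_{x_k}$ is the Dirac mass. Since $|U[B]|+|\partial_tU[B]|\le C\Theta\log(1/r_j)$ there,

$$
\int_{\partial\Omega_j}D\,\partial_nU[B]\,dS=B_j+O(\delta).
$$

*Angular correction.* Let $H_j$ be the bounded harmonic function on $r_j>\varepsilon$ with boundary values $P_j-\bar P_j$. These values and their time derivatives have mean zero and size $O(\varepsilon\Theta)$. So $H_j$ has zero flux. Inversion in the circle and the Schwarz lemma for harmonic functions give $|H_j|+|\partial_tH_j|\le C\varepsilon^2\Theta/r_j$. Consequently $|\nabla H_j|\le C\varepsilon^2\Theta$ for $r_j\ge1/4$.

Fix a smooth cutoff $0\le\chi\le1$, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Set

$$
Y=U^*-U[B]+\sum_j\chi(r_j)H_j .
$$

On $\partial\Omega_j$ this equals $y_j=c(u_j^*-u_j)-e_j$, which depends only on time. For some $a_j(t)\ge0$,

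$$
\begin{gathered}
|(\partial_t-D\Delta+\sigma)Y|\le C\delta\sum_j r_j^{-1}\mathbf 1_{r_j\le1/2},\\
\Big|\frac{y_j'}c+a_j(y_j+e_j)-\int_{\partial\Omega_j}D\,\partial_nY\,dS\Big|\le C\delta .
\end{gathered}\tag{B.1}
$$

*Barrier.* Let $\Phi=C_1+\sum_j\chi(r_j)(\log(1/r_j)-r_j)$. For large $C_1$ we have $1\le\Phi\le C\ell$ on $\Omega$, and

$$
\Big(-D\Delta+\frac\sigma2\Big)\Phi\ge D\sum_jr_j^{-1}\mathbf 1_{r_j\le1/2},\qquad-\int_{\partial\Omega_j}D\,\partial_n\Phi\,dS\ge2\pi D .
$$

Let $Y_0=\sup_{t\le0,\,x\in\Omega}|Y|<\infty$ and $\rho=\min(\sigma/2,\,D/\max\Phi)$. For $t_1<0$ and $t\ge t_1$ put

$$
Z=Y-\big(C_2\delta+Y_0e^{-\rho(t-t_1)}\big)\Phi,
$$

and denote its value on $\partial\Omega_j$ by $z_j$. Choose $C_2$ large. Then (B.1) gives $(\partial_t-D\Delta+\sigma)Z\le0$. Whenever $z_j>0$ we have $y_j+e_j\ge0$, and hence $z_j'/c\le\int_{\partial\Omega_j}D\,\partial_nZ\,dS$. Testing with $Z_+\in H^1(\Omega)$ yields

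$$
\frac d{dt}\Big(\int_\Omega Z_+^2\,dx+\frac1c\sum_j(z_j)_+^2\Big)\le0 .
$$

Since $Z(t_1)\le0$, we have $Z\le0$ at all later times. Letting $t_1\to-\infty$ and repeating the argument for $-Y$ gives $|Y|\le C\ell\delta$. The bounds on $e_j$ and $H_j$ complete the proof. ∎
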